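# A feasible SQP algorithm with rare changes of the working set, and a lower bound, for nonlinear inequality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how often an SQP method based on equality constrained subproblems must revise its working set. The problem has $n$ variables and $m$ possibly nonconvex constraints. We assume Lipschitz gradients that are bounded on the feasible set, an objective bounded below there, and a strictly feasible starting point. No constraint qualification is used.

For all sufficiently small $\varepsilon$, our algorithm reaches an $\varepsilon$-approximate Fritz John point through feasible iterates in $O(\varepsilon^{-2})$ iterations, with a constant independent of $m$ and $n$. Each iteration solves one regularized equality constrained quadratic program, on a working set that has $\tilde O(n)$ elements with high probability. The working set and the matrix of the subproblem are revised only $\tilde O(\sqrt n\,\varepsilon^{-3/2})$ times, and the other constraints are evaluated only at these revisions.

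Conversely, for $n\ge4$ and $m$ above an absolute constant, every randomized algorithm needs $\Omega(m\varepsilon^{-3/2})$ constraint evaluations in the worst case. If $m$ is large enough compared with $1/\varepsilon$ and the size of the working sets, then $\Omega(\varepsilon^{-3/2})$ revisions are necessary.

**Keywords:** *Equality constrained subproblem, Feasible method, Fritz John point, SQP method, Working set, Worst-case complexity.*

## 1. Introduction

We are concerned with the nonlinear program

$$\min f(x)\qquad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,m,\tag{1}$$

where $f,g_j:\mathbb R^n\to\mathbb R$ are smooth and need not be convex. Its feasible set is denoted by $X$. A classical SQP iteration solves

$$\min\ \nabla f(x)^Td+\tfrac12d^THd\qquad\text{s.t.}\quad g_j(x)+\nabla g_j(x)^Td\le0,\quad j=1,\dots,m.\tag{2}$$

This subproblem involves every constraint, and its solution may take a long sequence of equality constrained quadratic programs (EQPs).

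In [21], Spellucci replaces (2) by two EQPs on a *working set* of constraints. In [23] and [20], this idea is combined with feasible iterates, and related methods based on linear systems are given in [19, 22, 7]. Sohrabi-Haghighat and Ghasemi [20] point to the case $m\gg n$. They also point to the main obstacle: an EQP may return a zero step together with multipliers of the wrong sign. Their analysis assumes linearly independent active gradients throughout $X$ and gives no iteration bound. Their algorithm evaluates all constraints and rebuilds the working set in every iteration. In [15], a feasible method that builds models for selected constraints is shown to have Fritz John limit points.

Iteration bounds are known for other kinds of methods. In [6, 3], $O(\varepsilon^{-2})$ bounds are obtained with convex subproblems that contain all constraints. In [10], a barrier method with second derivatives finds approximate Fritz John points in $O(\varepsilon^{-7/4})$ iterations. In [17], the rates of unconstrained algorithms are carried over to (1), and one factorization serves all steps taken from a base point. These methods evaluate the whole constraint vector in each iteration. For convex problems, it is known that few passes over all constraints suffice [8, 5].

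The purpose of a working set is to let us treat (1) as a small equality constrained problem and ignore the other constraints. In this paper, we determine for how long this can be done on a general nonconvex problem.

Let $|\cdot|$ be the Euclidean norm. A point $x\in X$ is an **$(\varepsilon,\delta)$-Fritz John point** if there are $u_0,\dots,u_m\ge0$ with sum one such that

$$\Big|u_0\nabla f(x)+\sum_{j=1}^mu_j\nabla g_j(x)\Big|\le\varepsilon,\qquad\sum_{j=1}^mu_j|g_j(x)|\le\delta.\tag{3}$$

The abstract refers to the case $\delta=\varepsilon$. Let $L$ be a Lipschitz constant of the gradients, let $\Delta$ bound the initial optimality gap, and put

$$T=\frac{\Delta\sqrt L}{\varepsilon\sqrt\delta}.\tag{4}$$

We prove two results, in which $\tilde O$ hides logarithmic factors.

* Suppose that the gradients are bounded on $X$, that the starting point has slack at least $\delta$, and that $\tilde O(n\varepsilon^2/L)\le\delta\le\Delta$. Then $O(L\Delta/\varepsilon^2)$ feasible iterations with one EQP each reach (3). The working set is revised only $\tilde O(\sqrt n\,T)$ times, and it has $\tilde O(n)$ elements with high probability (Theorem 4.2).
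* Suppose that $n\ge4$ and that $m$, $T$ and $L\delta/\varepsilon^2$ exceed an absolute constant. Then every algorithm needs $\Omega(mT)$ constraint evaluations. If $m\ge\nu T^4$, every method with working sets of size $\nu$ needs $\Omega(T)$ revisions (Theorem 5.3).

For $\delta=\varepsilon$, the number of evaluations of individual functions therefore falls from $O(m\varepsilon^{-2})$ to $\tilde O(n\varepsilon^{-2}+m\sqrt n\,\varepsilon^{-3/2})$, and the exponent $3/2$ cannot be lowered. We know of no earlier upper or lower bound of this kind on working set revisions for nonconvex problems.

The difficulty is as follows. A constraint with slack $\delta$ is automatically safe only within a distance of order $\delta$, which for $\delta=\varepsilon$ is the length of a few steps. To ignore it for longer, we damp the steps by a matrix that records all constraints. Damping produces multiplier estimates of either sign, which is the obstacle noted in [20]. We correct the signs by a small tilt of the objective. The tilt is nearly the gradient of a bounded potential, so its effect does not accumulate.

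Several tools are borrowed. The merit function combines the exponential penalty [14] with the method of centres [11]. The potential is a regularized form of the Lewis weight barrier [9, 16]. Delaying matrix updates goes back to [12]. Exponential shifts of constraints are used for the simplex method in [13, 2], and Lemma 4.1 uses lack of memory as in [18]. The lower bound hides a random path, as in [1, 4], among randomly labelled functions, as in [5].

Section 2 states the algorithm and Section 3 proves its global convergence. Section 4 gives its rate and cost. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Description of algorithm

The inputs are $x^0$, the tolerances $\varepsilon,\delta>0$, and the constants $L,G,\Delta$ of assumptions H 3.1 and H 3.2 below. Passing to the variable $\sqrt L\,x$ replaces $(L,G,\varepsilon)$ by $(1,G/\sqrt L,\varepsilon/\sqrt L)$. **In the algorithm and in all proofs we therefore take $L=1$.**

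Let $\kappa\le1/100$ be a positive absolute constant, fixed in Lemma 3.4. Put

$$\Theta=2mn\,(1+L\Delta/\varepsilon^2)(1+G/\varepsilon),$$

and let $\ell$ be the least integer $\ell\ge2$ with

$$e^{\ell/2}\ge(\ell\Theta/\kappa)^4.\tag{5}$$

Then $\ell\ge40$ and $\ell=O(\log\Theta)$. The remaining parameters are

$$\tau=\frac{\delta}{8\ell^2},\quad\rho=\sqrt{\frac{\kappa\delta}n},\quad\theta=\frac\kappa{\ell^3},\quad\eta=\frac\varepsilon{10},\quad\alpha=\frac\eta4,\quad N=\Big\lfloor\frac{\theta\rho}\alpha\Big\rfloor,\quad r=N\alpha.$$

The algorithm keeps a level $t$, shifts $b_j$ and a symmetric positive definite matrix $H$. Write $h_0=f-t$ and $h_j=g_j$ for $j\ge1$. Unless stated otherwise, $j$ runs over $0,\dots,m$. Define

$$s_j(x)=-h_j(x),\qquad\lambda_j(x)=\exp\frac{b_j-s_j(x)}\tau,$$

$$c_j(x)=\frac{\rho\nabla h_j(x)}{s_j(x)},\qquad q_j(x)=c_j(x)^TH^{-1}c_j(x).$$

**Algorithm A.**

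**Step 0.** Initialization: Draw independent exponential variables $\xi_j$ of mean one, and set $b_j=\frac\delta8(1+\min\{\xi_j/\ell,1\})$. Let $x=x^0$ and $t=+\infty$, so that $\lambda_0=0$.

**Step 1.** Update of the level: Evaluate all functions and gradients at $x$. If $\sum_j\lambda_j(x)<1/4$, make a *reset*: lower $t$ until $\sum_j\lambda_j(x)=3/4$, and then set $H=I+\sum_jc_j(x)c_j(x)^T$.

**Step 2.** Update of the matrix:

**Step 2.1.** Let $c_j=c_j(x)$, $q_j=q_j(x)$, $\omega_j=q_j^{\ell-1}$ and $S=I+\sum_j\omega_jc_jc_j^T$. If

$$\tfrac12H\preceq S\preceq2H,\tag{6}$$

go to Step 3.

**Step 2.2.** Find $p$ with $p^THp=1$ and either $p^TSp>2$ or $p^TSp<1/2$. Replace $H^{-1}$ by $H^{-1}-pp^T/(4\ell)$ in the first case, and by $H^{-1}+pp^T/(4\ell)$ in the second. Go to Step 2.1.

**Step 3.** Revision of the working set: Let $\bar x=x$, $a_j=\nabla h_j(\bar x)$, $\bar s_j=s_j(\bar x)$ and $\bar\lambda_j=\lambda_j(\bar x)$. Set

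$$J=\{j:\bar\lambda_j\ge e^{-\ell}\},\qquad v=4\eta\sum_j\omega_j\max\{q_j,\tfrac12\}\,c_j,$$

$$\varphi(y)=\tau\sum_{j\in J}\lambda_j(y)+v^Ty,\qquad M=S+\frac1\tau\sum_{j\in J}\bar\lambda_ja_ja_j^T.$$

Factorize $M$, and write $\|d\|=(d^TMd)^{1/2}$.

**Step 4.** Iterations on the working set: Perform Steps 4.1 and 4.2 $N$ times, and then go to Step 1.

**Step 4.1.** Solve the EQP

$$\min_{d,z}\ \nabla\varphi(x)^Td+\tfrac12d^TSd+\frac1{2\tau}\sum_{j\in J}\bar\lambda_jz_j^2\qquad\text{s.t.}\quad a_j^Td=z_j,\quad j\in J.\tag{7}$$

**Step 4.2.** If $\|d\|\le\eta$, STOP and return $x$. Otherwise replace $x$ by $x+\alpha d/\|d\|$.

**Remarks.**

* An *iteration* is one execution of Steps 4.1 and 4.2. A *round* is one pass through Steps 1–4. Each round makes one revision.
* The variables $z_j$ regularize (7), so the vectors $a_j$ may be linearly dependent. The solution is $d=-M^{-1}\nabla\varphi(x)$, and one factorization serves the whole round.
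* Step 4 evaluates only the functions indexed by $J$. It contains no line search, ratio test or feasibility test.

## 3. Global convergence of algorithm

The following assumptions hold in Sections 3 and 4.

**H 3.1.** The gradients of $f,g_1,\dots,g_m$ are $L$-Lipschitz on $\mathbb R^n$ and have norm at most $G$ on $X$.

**H 3.2.** $g_j(x^0)\le-\delta$ for $j=1,\dots,m$, and $f(x^0)-\inf_Xf\le\Delta$.

**H 3.3.** $\delta\le\Delta$ and $\varepsilon\le40\kappa^{3/2}\ell^{-3}\sqrt{L\delta/n}$.

If $x^0$ is strictly feasible and $\delta=\varepsilon$, the conditions on the tolerances hold for all small $\varepsilon$. The last condition says that $N\ge1$. From it and the definitions we obtain

$$\tfrac12\theta\rho\le r\le\theta\rho,\qquad\eta\le4r,\qquad\theta\delta\le\frac\tau{500},\qquad r^2\le\frac\tau{100},\qquad\varepsilon^2\le\delta.\tag{8}$$

At points where all $s_j$ are positive, define

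$$U(x)=\operatorname{tr}H^{-1}+\log\det H+\frac1\ell\sum_jq_j(x)^\ell,\qquad Q(x)=\tau\sum_j\lambda_j(x)+\mu U(x),$$

where $\mu=2\eta\rho$. Both functions depend on the current $t$ and $H$. Since $1/a+\log a\ge1$ for $a>0$, we always have $U>0$.

**Lemma 3.1** *If all $s_j(x)>0$, each execution of Step 2.2 keeps $H$ positive definite and lowers $U(x)$ by at least $1/(16\ell)$. In particular, Step 2 is finite.*

**Proof.** Let $a=1/(4\ell)$. Since $p^THp=1$, the update preserves definiteness and multiplies $\det H^{-1}$ by $1\mp a$. It changes $\operatorname{tr}H^{-1}$ by $\mp a|p|^2$ and $q_j$ by $\mp a(c_j^Tp)^2$, where $(c_j^Tp)^2\le q_j$. By the mean value theorem, the change of $U$ in the first case is at most

$$-\log(1-a)-a(1-a)^{\ell-1}p^TSp\le\tfrac87a-\tfrac32a.$$

In the second case it is at most

$$-\log(1+a)+a(1+a)^{\ell-1}p^TSp\le-\tfrac{15}{16}a+\tfrac12e^{1/4}a.$$

Both bounds are below $-a/4$. ∎

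Call a round *regular* if $\frac14\le\sum_j\lambda_j(x)\le1$ at the end of Step 1. Lemmas 3.2–3.6 concern a regular round, and $c_j,q_j,\omega_j,H$ denote the values that enter Step 3. We show in Theorem 3.7 that every round is regular.

**Lemma 3.2** *We have $\bar s_j\ge\delta/8$, $q_j\le2$, $\sum_j\omega_j\le5n$ and $H^{-1}\preceq2I$. Moreover, for every $p\in\mathbb R^n$,*

$$|c_j^Tp|\le2\|p\|,\qquad|p|^2+\sum_j\omega_j(c_j^Tp)^2+\frac1\tau\sum_{j\in J}\bar\lambda_j(a_j^Tp)^2=\|p\|^2.\tag{9}$$

**Proof.** From $\bar\lambda_j\le1$ we get $\bar s_j\ge b_j\ge\delta/8$. By (6), $\sum_jq_j^\ell\le\operatorname{tr}(H^{-1}S)\le2n$, so $q_j\le2$ by (5). The indices with $q_j\ge1/2$ contribute at most $4n$ to $\sum_j\omega_j$. The others contribute at most $(m+1)2^{1-\ell}\le1$.

Next, $I\preceq S\preceq2H$ gives $H^{-1}\preceq2I$. From $H\preceq2M$ we get $(c_j^Tp)^2\le q_j\,p^THp\le4\|p\|^2$. The identity in (9) is the definition of $M$. ∎

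All iterates of the round, and the segments between them, lie in the ellipsoid

$$\mathcal E=\{x:\|x-\bar x\|\le r\}.$$

**Lemma 3.3** *For $x\in\mathcal E$ and all $j$, we have $|s_j(x)-\bar s_j|\le3\theta\bar s_j$. In particular, $x$ is strictly feasible. Furthermore:*

*(1) if $j\in J$, then $\bar s_j\le\delta/3$ and $0.9\,\bar\lambda_j\le\lambda_j(x)\le1.1\,\bar\lambda_j$;*

*(2) if $j\notin J$, then $\lambda_j(x)\le1.1\,e^{-\ell}$.*

**Proof.** Put $y_j=c_j^T(x-\bar x)/\rho=a_j^T(x-\bar x)/\bar s_j$ and $\beta=12\kappa\theta/n$. By (8), (9) and Taylor's formula,

$$|y_j|\le2\theta,\qquad\sum_j\omega_jy_j^2\le\theta^2,\qquad\Big|\frac{s_j(x)}{\bar s_j}-1+y_j\Big|\le\frac{r^2}{2\bar s_j}\le\beta\le\frac\theta8.\tag{10}$$

This proves the first claim.

An index $j$ belongs to $J$ exactly when $\bar s_j\le b_j+\tau\ell$, and $b_j+\tau\ell\le\delta/3$. For $j\in J$ we thus have $|s_j(x)-\bar s_j|\le\theta\delta\le\tau/500$, which gives (1). For $j\notin J$,

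$$s_j(x)\ge(1-3\theta)(b_j+\tau\ell)\ge b_j+\tau\ell-\tau/500,$$

which gives (2). ∎

The next lemma shows that the tilt $v$ accounts for the change of the potential, although the gradients in $U$ move with $x$.

**Lemma 3.4** *If $\kappa$ is a small enough absolute constant, then for all $x\in\mathcal E$,*

$$\mu\,(U(x)-U(\bar x))\le v^T(x-\bar x)+\eta r/8.$$

**Proof.** In this proof $C$ denotes absolute constants that do not depend on $\kappa$. We keep $y_j$ and $\beta$ from (10). We have

$$c_j(x)=\frac{\bar s_j}{s_j(x)}\Big(c_j+\frac{\rho\,(\nabla h_j(x)-a_j)}{\bar s_j}\Big).$$

By Lemma 3.2, the second vector in the parentheses has $H^{-1}$-norm at most $8\sqrt2\,\rho r/\delta\le\beta$. Write $w_j=\sqrt{q_j}\le\sqrt2$. Using (10) and $1/(1-a)\le1+a+2a^2$ for $|a|\le1/2$, we obtain

$$\sqrt{q_j(x)}\le\frac{w_j+\beta}{1-y_j-\beta}\le w_j+\zeta_j,\qquad\zeta_j=w_jy_j+6y_j^2+3\beta,\qquad|\zeta_j|\le4\theta.$$

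If $q_j<1/2$, it follows that $q_j(x)^\ell\le(3/4)^{2\ell}\le e^{-\ell/2}$.

If $q_j\ge1/2$, then $(w_j+|\zeta_j|)^{2\ell-2}\le\omega_j(1+6\theta)^{2\ell}\le2\omega_j$. Taylor's formula and $\ell\beta\le1$ give

$$\frac{q_j(x)^\ell-q_j^\ell}\ell\le2w_j^{2\ell-1}\zeta_j+4\ell\omega_j\zeta_j^2\le2\omega_jq_jy_j+C\omega_j(\ell y_j^2+\beta).$$

On the other hand,

$$v^T(x-\bar x)/\mu=2\sum_j\omega_j\max\{q_j,\tfrac12\}\,y_j,$$

and each term with $q_j<1/2$ has absolute value at most $e^{-\ell/2}$. We sum over $j$ and use (10), $\sum_j\omega_j\le5n$ and (5). This gives

$$U(x)-U(\bar x)-\frac{v^T(x-\bar x)}\mu\le C\big(\ell\theta^2+n\beta+me^{-\ell/2}\big)\le C\kappa\theta.$$

By (8), $\mu\theta\le4\eta r$. The claim follows once $32C\kappa\le1$. ∎

**Lemma 3.5** *If the algorithm does not stop during the round, Step 4 lowers $Q$ by at least $\eta r/4$.*

**Proof.** Let $\|p\|=1$. For $x\in\mathcal E$ we have $(\nabla h_j(x)^Tp)^2\le2(a_j^Tp)^2+2r^2$. Along a segment in $\mathcal E$ with direction $p$, the derivative of $\varphi$ is Lipschitz. By Lemma 3.3, (8) and (9), its second derivative is almost everywhere at most

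$$\sum_{j\in J}\lambda_j(x)\Big(\frac{(\nabla h_j(x)^Tp)^2}\tau+1\Big)\le1.1\Big(2+\frac{2r^2}\tau+1\Big)\le4.$$

For $p=d/\|d\|$ we have $\nabla\varphi(x)^Tp=-\|d\|<-\eta$. So each iteration lowers $\varphi$ by at least $\alpha\eta-2\alpha^2=\alpha\eta/2$. The last point $x$ of the round therefore satisfies $\varphi(x)-\varphi(\bar x)\le-\eta r/2$.

By Lemmas 3.3 and 3.4,

$$Q(x)-Q(\bar x)\le\varphi(x)-\varphi(\bar x)+\eta r/8+1.1\,\tau(m+1)e^{-\ell}.$$

By (5) and $\tau\le\Delta$, the last term is at most $\varepsilon^2/3200=\eta\alpha/8\le\eta r/8$. ∎

**Lemma 3.6** *If the algorithm stops at $x$, then $x$ is an $(\varepsilon,\delta)$-Fritz John point.*

**Proof.** For $j\in J$, put $u_j^1=\lambda_j(x)$ and $u_j^2=\bar\lambda_ja_j^Td/\tau$. For $j\notin J$, put $u_j^1=u_j^2=0$. For all $j$, put

$$u_j^3=\frac{\rho\,\omega_j}{\bar s_j}\big(4\eta\max\{q_j,\tfrac12\}+c_j^Td\big),\qquad u_j=u_j^1+u_j^2+u_j^3.$$

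The equation $\nabla\varphi(x)+Md=0$ can be written as

$$\sum_ju_j\nabla h_j(x)=-d+\sum_j(u_j^2+u_j^3)(\nabla h_j(x)-a_j).\tag{11}$$

We first check the signs. Since $|c_j^Td|\le2\eta$ and $q_j\le2$, we have $0\le u_j^3\le10\eta\rho\,\omega_j/\bar s_j$. Hence

$$\sum_ju_j^3\bar s_j\le50n\eta\rho\le200\kappa\theta\delta,\qquad r\sum_ju_j^3\le\frac{400n\eta\rho r}\delta\le400\kappa\theta\eta.\tag{12}$$

For $j\in J$, we have $|a_j^Td|\le2\eta\bar s_j/\rho\le8\theta\delta/3\le\tau/100$, so $u_j^1+u_j^2\ge0.89\,\bar\lambda_j$. Thus $u\ge0$, and

$$\Sigma:=\sum_ju_j\ge0.89\big(\tfrac14-(m+1)e^{-\ell}\big)\ge\tfrac15.$$

By the Cauchy–Schwarz inequality and (9), $\sum_j|u_j^2|\le\eta/\sqrt\tau$. So the vector in (11) has norm at most

$$\eta\,(1+r/\sqrt\tau+400\kappa\theta)\le2\eta\le\varepsilon\Sigma.$$

Finally, Lemma 3.3 and (12) give

$$\sum_ju_js_j(x)\le1.1\,(\delta\Sigma/3+200\kappa\theta\delta)\le\delta\Sigma.$$

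Therefore $u/\Sigma$ satisfies (3). ∎

**Theorem 3.7** *Under H 3.1–H 3.3, for every outcome of Step 0, Algorithm A is well defined, all its iterates are strictly feasible, and it stops at an $(\varepsilon,\delta)$-Fritz John point. The number of rounds plus the number of executions of Step 2.2 is at most $7\Delta/(\eta r)$.*

**Proof.** We show by induction that, at the end of each Step 1, the round is regular and $Q\le\tau$.

Suppose that Step 1 makes a reset. This happens in the first round, since H 3.2 gives $\lambda_j(x^0)\le e^{-6\ell^2}$ for $j\ge1$. After the reset $\sum_j\lambda_j=3/4$, so the round is regular, all $s_j\ge\delta/8$, and $x\in X$. The new matrix satisfies $\operatorname{tr}H^{-1}+\sum_jq_j=n$ and $q_j\le1$. By (8) and (5), its eigenvalues are at most

$$1+64(m+1)\rho^2G^2/\delta^2\le1+64(m+1)G^2/\varepsilon^2\le e^{\ell-1}.$$

Hence $U\le n\ell$ and $\mu U\le8\theta\rho^2n\ell=64\kappa^2\tau\le\tau/4$. This gives $Q\le\tau$.

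Suppose that Step 1 makes no reset. By Lemmas 3.1, 3.3 and 3.5, the preceding round kept all $s_j$ positive and lowered $Q$. So $Q\le\tau$, and therefore $\sum_j\lambda_j\le1$. Since there was no reset, $\sum_j\lambda_j\ge1/4$. This completes the induction, and Lemma 3.3 gives strict feasibility.

Just after a reset $\lambda_0>1/2$, and just before the next one $\lambda_0<1/4$. The level $t$ is constant in between, so $f$ has fallen by more than $\tau\log2$. There are therefore at most $1+\Delta/(\tau\log2)$ resets.

After each reset, $Q$ starts from a value at most $\tau$ and stays positive. A completed Step 4 lowers it by at least $\eta r/4$. An execution of Step 2.2 lowers it by at least $\mu/(16\ell)\ge\eta r/4$. The total number of these events is at most

$$\frac{4\tau}{\eta r}\Big(1+\frac\Delta{\tau\log2}\Big)\le\frac{6\Delta}{\eta r}.$$

So the algorithm stops, and Lemma 3.6 applies. The last round adds one to the count, and $1\le\Delta/(\eta r)$ by (8). ∎

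**Corollary 3.8** *Run Algorithm A for a sequence of tolerances $(\varepsilon,\delta)\to0$ satisfying H 3.1–H 3.3. Then every accumulation point of the outputs is a Fritz John point of (1). It is a KKT point if it satisfies the Mangasarian–Fromovitz constraint qualification.*

**Proof.** The multipliers lie in a compact simplex, so we may pass to the limit in (3) along a subsequence. The constraint qualification excludes $u_0=0$ in the limit. ∎

## 4. The rate of convergence

So far the random shifts have played no role. Their purpose is to keep $J$ small even if all $m$ constraints are nearly active. The iterates depend on the shifts, so we need a bound that is uniform in $x$.

**Lemma 4.1** *With probability at least $1-\Theta^{-2}$, every working set of the run satisfies $|J|\le42n\ell$.*

**Proof.** Put $\sigma=\tau\ell=\delta/(8\ell)$. Outside an event of probability at most $me^{-\ell}$, we have $b_j=\delta/8+\sigma\xi_j$ for all $j\ge1$.

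By Theorem 3.7, all iterates lie in the Euclidean ball of radius $R=7\Delta/\eta$ about $x^0$. Fix a net of this ball with mesh $w=\min\{\sigma/(2G),\sqrt\sigma\}$ and at most $(1+2R/w)^n$ points. By (5) and $\delta\ge\varepsilon^2$, this number is at most $e^{n\ell}$.

For a fixed net point $y$, the variables

$$Y_j=\frac{g_j(y)+\delta/8}\sigma+\xi_j,\qquad j=1,\dots,m,$$

are independent. By lack of memory, $\Pr(Y_j>1\mid Y_j\ge-2)\ge e^{-3}$. Call $y$ *bad* if all $Y_j\le1$ and at least $42n\ell$ of them are at least $-2$. Conditioning on the set $\{j:Y_j\ge-2\}$ shows that $y$ is bad with probability at most $(1-e^{-3})^{42n\ell}\le e^{-2n\ell}$. So, outside a second event of probability at most $e^{-n\ell}$, no net point is bad.

Assume that neither event occurs, and consider any round. Let $y$ be a net point within distance $w$ of $\bar x$. Then $|g_j(y)-g_j(\bar x)|\le Gw+w^2/2\le\sigma$. Since the round is regular, $g_j(\bar x)+b_j\le0$, and hence all $Y_j\le1$. For $j\in J\setminus\{0\}$ we have $g_j(\bar x)+b_j\ge-\sigma$, and hence $Y_j\ge-2$. Thus $|J\setminus\{0\}|<42n\ell$.

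The two events have total probability at most $(m+1)e^{-\ell}\le\Theta^{-2}$. ∎

An *evaluation* means computing the value and gradient of one function at one point. Arithmetic is exact, and $\exp$, $\log$ and square roots have unit cost.

**Theorem 4.2** *Assume H 3.1–H 3.3, and let $T$ be given by (4). Then Algorithm A returns an $(\varepsilon,\delta)$-Fritz John point through strictly feasible iterates, and the following bounds hold with absolute constants.*

*(1) It makes at most $2800\,L\Delta/\varepsilon^2$ iterations, each of which solves one EQP.*

*(2) The working set and the matrix of the EQP are revised once every*
$$N=\Omega\Big(\frac{\sqrt{L\delta}}{\ell^3\sqrt n\,\varepsilon}\Big)$$
*iterations, and $O(\ell^3\sqrt n\,T)$ times in all. Constraints outside the working set are evaluated only at these revisions.*

*(3) With probability at least $1-\Theta^{-2}$, all working sets have at most $42n\ell$ elements. In that case the numbers of evaluations and of arithmetic operations are, respectively,*
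$$O\Big(\ell n\frac{L\Delta}{\varepsilon^2}+\ell^3m\sqrt n\,T\Big)\qquad\text{and}\qquad O\Big(\ell n^2\frac{L\Delta}{\varepsilon^2}+\ell^3(m+n)n^{5/2}\,T\Big).$$

**Proof.** By Theorem 3.7, there are at most $7\Delta/(\eta r)$ rounds of at most $N=r/\alpha$ iterations. The product is $7\Delta/(\eta\alpha)=2800\Delta/\varepsilon^2$, which proves (1). Statement (2) follows from $r\ge\theta\rho/2$.

For (3), apply Lemma 4.1. An iteration takes $|J|$ evaluations and $O(n^2+n|J|)$ operations. Step 1 takes $m+1$ evaluations. Each execution of Step 1, 2.1, 2.2 or 3 takes $O((m+n)n^2)$ operations, since symmetric elimination on $2H-S$ and $2S-H$ tests (6) and finds $p$. Theorem 3.7 bounds the number of these executions. ∎

On the event in (3), at most $84n\ell$ indices enter or leave the working set every $N$ iterations. For $\delta=\varepsilon$ and fixed $L$, this is $\tilde O(n^{3/2}\sqrt\varepsilon)$ exchanges per iteration, which tends to zero however degenerate the constraints are.

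## 5. A lower bound

In this section an algorithm may be randomized, may use infeasible points, and knows $f$ completely. It learns about the constraints in two ways. It may *evaluate* one constraint at one point, or it may *read* a constraint, which reveals the whole function $g_j$.

A *working set method of size $\nu$* proceeds in rounds. In each round it evaluates all constraints at one point and selects at most $\nu$ of them. It may then do any amount of work with $f$ and the constraints selected so far. A round can be simulated by $m$ evaluations and $\nu$ readings. Algorithm A, aborted if $|J|>42n\ell$, is such a method.

The notation of this section is independent of Sections 2–4, and $c,C$ denote positive absolute constants. Let $K$ be a positive integer. Let $\gamma(0)=0,\gamma(1),\dots,\gamma(K)$ be a random walk with independent steps that are uniform on $\{-1,1\}^3$.

**Lemma 5.1** *Suppose that an adaptive strategy asks $k$ questions of the form "is $\gamma(i)=w$?", where $k$ may be random. Then it receives a positive answer with $i=K$ with probability at most $8\,\mathbb E k/K$.*

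**Proof.** We fix the strategy's own randomness. After $a\ge1$ steps, the walk is at any prescribed point with probability at most $a^{-3/2}$.

We maintain an index $F$, initially zero, such that the walk is revealed on $[0,F]$. A positive answer with $i>F$ sets $F=i$. Let $\mathcal N$ be the set of questions answered negatively, and put

$$\pi(F)=\sum_{(i,w)\in\mathcal N,\ i>F}(i-F)^{-3/2}.$$

Before each question, as long as $\pi(F)>1/2$, we reveal one more step and increase $F$ by one.

Each value of $F$ is left at most once, and $\mathcal N$ only grows. So the number of these extra steps is at most $2\sum_F\pi(F)$, computed with the final $\mathcal N$. This is at most $2k\sum_{a\ge1}a^{-3/2}\le6k$.

When a question is asked, the unrevealed part of $\gamma$ is a random walk from $\gamma(F)$ conditioned to avoid $\mathcal N$. The conditioning event has probability at least $1-\pi(F)\ge1/2$. A question with $i=F+a$, $a\ge1$, therefore increases $F$ by at most $2a\cdot a^{-3/2}\le2$ in expectation. The final $F$ has expectation at most $8\,\mathbb Ek$, and Markov's inequality gives the claim. ∎

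We now build a problem whose feasible set is a tube around the walk. We take $n=4$, since unused variables can be added.

Let $\chi(a)$ be $0$ for $a\le1$, be $3(a-1)^2-2(a-1)^3$ on $[1,2]$, and be $1$ for $a\ge2$. Extend the walk by

$$\gamma(i+a)=\gamma(i)+\chi(1+a)\,(\gamma(i+1)-\gamma(i)),\qquad0\le a\le1,$$

and keep it constant on each side of $[0,K]$. Then $|\gamma'|<2.6$. For $y=(z,w)\in\mathbb R\times\mathbb R^3$, put $\psi(y)=|w-\gamma(z)|$. This function is $3$-Lipschitz.

Let $\Pi=\{0,\dots,K\}\times\{w\in\mathbb Z^3:|w|\le2K+4\}$. To each $P\in\Pi$ we attach a *bump*

$$B_P(y)=\begin{cases}\chi\big(\psi(y)-(z-i)^2\big)\big(1-\chi(\psi(y)-11)\big)&\text{if }P=(i,\gamma(i))\quad\text{(a wall)},\\1-\chi(|y-P|)&\text{if }\psi(P)\ge9\quad\text{(a plug)},\\0&\text{otherwise.}\end{cases}$$

The bump $B_P$ is supported within distance $25$ of $P$. It is determined by asking which lattice points within distance $25$ of $P$ lie on the walk. We also use three fixed bumps,

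$$B_1=\chi(1-z),\qquad B_2=\chi(z-K+2),\qquad B_3=\chi(|w|-2K-1).$$

The gradients of all bumps are bounded by an absolute constant $C_1\ge1$ and are $C_1$-Lipschitz.

Divide $\Pi$ into $60^4$ classes according to the residues of the coordinates modulo $60$. Bumps in one class have disjoint supports. Give each class its own block of $m'=\lfloor(m-3)/60^4\rfloor$ indices from $\{4,\dots,m\}$. Give each $P$ a label $j(P)$ that is uniform in the block of its class, independently of the other labels and of the walk. With $D=\sqrt{8C_1\delta}$, define

$$f(x)=-12\varepsilon x_1,\qquad g_j(x)=-4\delta+8\delta\begin{cases}B_j(x/D),&j\le3,\\\sum_{P:\,j(P)=j}B_P(x/D),&j\ge4,\end{cases}\tag{13}$$

and take $x^0=0$ and $K=\lfloor\Delta/(12\varepsilon D)\rfloor$.

**Lemma 5.2** *Let $K\ge1$ and $\delta\ge18C_1\varepsilon^2$. Then problem (13) satisfies H 3.1 and H 3.2 with $L=1$ and $G=C\sqrt\delta$. If $x$ is an $(\varepsilon,\delta)$-Fritz John point, then $x/D$ is within distance $4$ of $(K,\gamma(K))$.*

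**Proof.** Let $x$ be feasible and write $y=(z,w)=x/D$. Then every bump is at most $1/2$ at $y$. The fixed bumps give $-\frac12\le z\le K-\frac12$ and $|w|\le2K+\frac52$. In particular, $f(0)-f(x)\le12\varepsilon DK\le\Delta$. Also $g_j(0)=-4\delta$ for all $j$. The bounds on the gradients follow from the choice of $D$ and the disjoint supports.

Some $P\in\Pi$ is within distance $1$ of $y$. If $\psi(y)\ge12$, then $P$ carries a plug with $B_P(y)=1$, which is impossible. So $\psi(y)<12$, and a wall with $|z-i|\le1/2$ gives $\psi(y)\le7/4$. Near $y$, therefore, $B_3$ and all plugs vanish. The walls equal $\chi(\psi-(z-i)^2)$ there, and they vanish unless $|z-i|<1$.

Suppose that $z<K-1$, so that $B_2$ also vanishes near $y$. Let $p=(w-\gamma(z))/\psi(y)$, or $p=0$ if $\psi(y)=0$. Put

$$V=(1,\ \gamma'(z)-3p),\qquad|V|<6.$$

If $\psi(y)=0$, all walls vanish near $y$. Otherwise the derivative of $\psi-(z-i)^2$ along $V$ is $-3-2(z-i)\le-1$ whenever $|z-i|<1$. The derivative of $1-z$ along $V$ is $-1$.

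Thus $\nabla g_j(x)^TV\le0$ for every $j$. If $|g_j(x)|\le2\delta$, the corresponding bump has its value in $[1/4,1/2]$, and at such values $\chi'\ge1$. For these $j$,

$$\nabla g_j(x)^TV\le-8\delta/D\le-12\varepsilon=\nabla f(x)^TV.$$

Under the second condition of (3), the objective and these constraints carry total weight at least $1/2$. The vector in the first condition then has inner product at most $-6\varepsilon$ with $V$, so its norm exceeds $\varepsilon$.

Hence (3) forces $K-1\le z\le K$. Then $|w-\gamma(K)|\le7/4+\sqrt3$, and the claim follows. ∎

**Theorem 5.3** *There are absolute constants $c,C>0$ with the following property. Let $n\ge4$, $m\ge C$, $L\delta\ge C\varepsilon^2$ and $T\ge C$. Consider the problems that satisfy H 3.1 and H 3.2 with $G=C\sqrt{L\delta}$. Suppose that, on each of them, an algorithm returns an $(\varepsilon,\delta)$-Fritz John point with probability at least $1/2$, using at most $E$ evaluations and $R$ readings in expectation. Then*

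$$E+T^4R\ge c\,mT.\tag{14}$$

*In particular:*

*(1) an algorithm that only evaluates constraints needs at least $c\,mT$ evaluations;*

*(2) if $m\ge\nu T^4$, a working set method of size $\nu$ needs at least $cT/2$ rounds.*

**Proof.** Run the algorithm on the random problem (13). For $T\ge C$, the integer $K$ is within constant factors of $T$, and $|\Pi|=O(T^4)$. The constraints $g_1,g_2,g_3$, and those whose indices lie in no block, are known in advance.

We answer all other requests through *tests* of the form "is $j(P)=j$?". An evaluation of $g_j$ at $x$ needs at most one test, because at most one point of the relevant class is within distance $25$ of $x/D$. A reading needs at most $|\Pi|$ tests. When a test on $P$ first succeeds, we call $P$ *found* and determine $B_P$ by $O(1)$ questions about the walk.

Let $k'$ be the number of tests, so that $\mathbb Ek'\le E+|\Pi|R$. If $P$ is not yet found and has been tested fewer than $m'/2$ times, its next test succeeds with conditional probability at most $2/m'$. At most $2k'/m'$ points are tested $m'/2$ times or more. The expected number of found points is therefore at most $4\,\mathbb Ek'/m'$.

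When the algorithm returns $x$, we ask about all lattice points within distance $4$ of $x/D$. By Lemma 5.2, a correct output produces a positive answer with $i=K$. Lemma 5.1 now gives

$$\frac12\le\frac{C_2}T\Big(1+\frac{E+T^4R}m\Big)$$

for an absolute constant $C_2$. For $T\ge4C_2$ this is (14).

Statement (1) is the case $R=0$. For (2), each round contributes at most $m+\nu T^4\le2m$ to the left side of (14). ∎

## 6. Conclusions

Under H 3.1–H 3.3, one regularized EQP per iteration is enough to reach an approximate Fritz John point of (1) at the rate of unconstrained steepest descent. The iterates are feasible and no constraint qualification is needed. For fixed $n\ge4$ and sufficiently many constraints, Theorems 4.2 and 5.3 determine the number of revisions of a working set of size $\tilde O(n)$. Up to logarithmic factors it is $\Delta\sqrt L/(\varepsilon\sqrt\delta)$.

The results are worst-case bounds in exact arithmetic, and we report no numerical experiments. The algorithm needs upper bounds for $L$, $G$ and $\Delta$, and the last two enter its parameters only through $\ell$. The objective decreases from one reset to the next, but not necessarily in every iteration. We make no claim of local superlinear convergence. Whether the factor $\sqrt n$ in the number of revisions is necessary remains open.

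## References

[1] D. Aldous, Minimization algorithms and random walk on the $d$-cube, *Ann. Probab.* 11 (1983) 403-413.

[2] E. Bach, A. E. Black, S. Huiberts, S. Kafer, Beyond smoothed analysis: analyzing the simplex method by-the-book, arXiv:2510.21613.

[3] D. Boob, Q. Deng, G. Lan, Level constrained first order methods for function constrained optimization, *Math. Programming* 209 (2025) 1-61.

[4] S. Bubeck, D. Mikulincer, How to trap a gradient flow, *Proc. COLT*, 2020.

[5] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, *Proc. COLT*, 2021.

[6] C. Cartis, N. I. M. Gould, Ph. L. Toint, On the complexity of finding first-order critical points in constrained nonlinear optimization, *Math. Programming* 144 (2014) 93-106; corrigendum, 161 (2017) 611-626.

[7] L. Chen, Y. Wang, G. He, A feasible active set QP-free method for nonlinear programming, *SIAM J. Optim.* 17 (2006) 401-429.

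[8] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM* 42 (1995) 488-499.

[9] M. B. Cohen, R. Peng, $\ell_p$ row sampling by Lewis weights, *Proc. STOC*, 2015.

[10] O. Hinder, Y. Ye, Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints, arXiv:1807.00404.

[11] P. Huard, Resolution of mathematical programming with nonlinear constraints by the method of centres, in: J. Abadie (Ed.), *Nonlinear Programming*, North-Holland, Amsterdam, 1967.

[12] N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica* 4 (1984) 373-395.

[13] J. A. Kelner, D. A. Spielman, A randomized polynomial-time simplex algorithm for linear programming, *Proc. STOC*, 2006.

[14] B. W. Kort, D. P. Bertsekas, A new penalty function method for constrained minimization, *Proc. IEEE Conference on Decision and Control*, 1972.

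[15] J. Larson, M. Menickelly, L. Zebiane, A feasible direction method with active-set identification for derivative-free optimization, arXiv:2610.17101.

[16] Y. T. Lee, A. Sidford, Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves, arXiv:1910.08033.

[17] LUR framework: solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates, arXiv:2612.12556.

[18] G. L. Miller, R. Peng, S. C. Xu, Parallel graph decompositions using random shifts, *Proc. SPAA*, 2013.

[19] E. R. Panier, A. L. Tits, J. N. Herskovits, A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization, *SIAM J. Control Optim.* 26 (1988) 788-811.

[20] M. Sohrabi-Haghighat, M. Ghasemi, A new SQP algorithm and numerical experiments for nonlinear inequality constrained optimization problem, *Int. J. Appl. Math. Res.* 3 (2014) 336-347.

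[21] P. Spellucci, An SQP method for general nonlinear programs using only equality constrained subproblems, *Math. Programming* 82 (1998) 413-448.

[22] Y. F. Yang, D. H. Li, L. Qi, A feasible sequential linear equation method for inequality constrained optimization, *SIAM J. Optim.* 13 (2003) 1222-1244.

[23] Z. Zhu, A sequential equality constrained quadratic programming algorithm for inequality constrained optimization, *J. Comput. Appl. Math.* 212 (2008) 112-125.
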